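# Minimax estimation of marginal treatment effects with an imperfect genetic propensity score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genetic studies of heavy drinking rank individuals by a risk score that only approximates their propensity to drink. We ask how much this first stage error must cost in the polynomial marginal treatment effects (MTE) model. For generic coefficients, an error of size $\varepsilon$ costs $\varepsilon^2$ for the MTE curve. For the average treatment effect and related estimands it costs only $\varepsilon^{K+2}$, where $K$ is the number of outcomes that follow the model, and it does not affect the rate once $K$ reaches the polynomial order. These rates are minimax. We also find the minimax exponent when the propensity score is an unknown Hölder function, of order $s\le1$, of $d$ instruments. Root-$n$ estimation of the average effects needs only $s\ge d/(2K+4)$, in place of the familiar $d/4$. Below this threshold the exponent depends on the parity of $K$. With one outcome and a nonlinear MTE it is $5s/(d+4s)$.

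## 1 Introduction

Public health advice on alcohol depends on how much heavy drinking raises blood pressure on average, and on who is harmed most. Patel, DiTraglia and Burgess (2026) study both questions in the marginal treatment effects (MTE) framework of Heckman and Vytlacil (2005), with a genetic risk score as the instrument. They fit a polynomial MTE curve and average it to obtain four target estimands, using influence functions to reduce sensitivity to the estimated propensity score.

A first order correction leaves a remainder that is quadratic in the first stage error, so this error must be $o(n^{-1/4})$ for the remainder to be negligible. Orthogonal scores for other MTE averages have the same requirement (Sasaki and Ura, 2023). It is demanding when many variants affect treatment choice in an unknown way. Since the target estimands are computed from the MTE curve, one might expect them to need as good a first stage as the curve does. In this paper we show that they need much less, and we determine how much.

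In the standard problems, the quadratic remainder cannot be improved without more information on the first stage (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024). Under Hölder smoothness the corresponding rate is $n^{-4s/(d+4s)}$, with a root-$n$ threshold at $s=d/4$ (Bickel and Ritov, 1988; Robins et al., 2009), and this remains so for cubic functionals (Kerkyacharian and Picard, 1996).

Higher order orthogonal moments can do better. They are available in partially linear models with non-Gaussian treatment noise (Mackey, Syrgkanis and Zadik, 2018; Jin, Mackey and Syrgkanis, 2025), in likelihood models (Bonhomme, Jochmans and Weidner, 2024), and from independent copies that share a nuisance parameter (Bonhomme et al., 2026). Escanciano and Terschuur (2026) study their cost in variance. These results do not say which order is achievable in the MTE model, or which rate is optimal.

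We answer both questions. The order is set by the number of outcomes, so measuring diastolic blood pressure can improve the rate for the effect on systolic blood pressure. To our knowledge, the resulting exponents for the target estimands are new.

Two ingredients are borrowed. Close pairs, and lower bounds on designs with gaps, are used for variance estimation by Shen et al. (2020). Products of neighbours' treatment indicators stand in for powers of the propensity score in Lee and Weidner (2021). The main new steps are a stability lemma that tolerates slowly estimated MTE coefficients, and a prior that passes a perturbation through many spatial scales. All proofs are in the Supplementary Material.

## 2 Model and Estimands

### 2.1 Model

Let $Z\in[0,1]^d$ be a vector of instruments, such as several genetic scores. Let $Y_0,Y_1\in\mathbb R^K$ be potential outcomes, whose first coordinate is the outcome of interest. Treatment follows the generalized Roy model
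$$A=I\{\pi(Z)>V\},\qquad V\sim U(0,1),\qquad Z\text{ independent of }(Y_0,Y_1,V).$$
The mean responses are polynomials of order $S\ge1$,
$$\mu_a(v)=E[Y_a\mid V=v]=\alpha_a+\sum_{l=1}^S\zeta_{al}\Big(v^l-\frac1{l+1}\Big),\qquad a=0,1.$$
Write $\gamma$ for all the coefficients, and $\mu_{a,k},\alpha_{a,k}$ for $k$th coordinates. We observe $n$ independent copies of $(Z,A,Y)$, where $Y=Y_A$.

For $K=1$ this is the model of Patel et al. within one level of a discrete covariate, such as sex. We allow a vector instrument and do not require $\pi$ to be monotone.

As in Brinch, Mogstad and Wiswall (2017), we use the two treatment arms separately. Stack $W=(1,A,AY,(1-A)Y)$. Then $E[W\mid Z]=m_\gamma(\pi(Z))$, where
$$m_\gamma(p)=(1,\,p,\,M_1(p),\,M_0(p)),\qquad M_1(p)=\int_0^p\mu_1(v)dv,\quad M_0(p)=\int_p^1\mu_0(v)dv .$$
As $\gamma$ varies, $(M_0,M_1)$ ranges over all vectors of polynomials of degree at most $S+1$ that satisfy
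$$M_1(0)=0,\qquad M_0(1)=0. \tag{1}$$

### 2.2 Marginal Treatment Effects and Target Estimands

The MTE curve is $\theta_{\rm MTE}(v)=\mu_{1,1}(v)-\mu_{0,1}(v)$. Let $\theta_{\rm top}$ be its coefficient of $v^S$. When $S=1$, this is the slope that measures selection on gains.

Let $\bar a=E[A]$, and let $\bar y$ be the mean of the first observed outcome. The average effects on everyone, on the treated and on the untreated are
$$\theta_{\rm ATE}=\alpha_{1,1}-\alpha_{0,1},\qquad \theta_{\rm ATT}=\frac{\bar y-\alpha_{0,1}}{\bar a},\qquad \theta_{\rm ATU}=\frac{\alpha_{1,1}-\bar y}{1-\bar a}, \tag{2}$$
and the average selection on gains is $\theta_{\rm ASG}=\theta_{\rm ATT}-\theta_{\rm ATU}$. Apart from observable means, these four *target estimands* depend only on the endpoint values $\alpha_0=M_0(0)$ and $\alpha_1=M_1(1)$.

Let ${\rm Wr}$ denote the Wronskian determinant. We call $\gamma$ *generic* if:

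- **(G1)** ${\rm Wr}(\mu_{1,1}',\dots,\mu_{1,\min(K,S)}')(0)\ne0$.
- **(G2)** When $S>K$, ${\rm Wr}(\mu_{1,1}',\dots,\mu_{1,K}',\mu_{0,1}')(0)\neq0$.
- **(G3)** The same two conditions hold at $v=1$ with the arms exchanged, and $\theta_{\rm top}\ne0$.

The first $S$ derivatives of $\mu_a$ at a point are free parameters, so these conditions exclude only the zeros of a nonzero polynomial in $\gamma$. For $K=S=1$ they say that the two slopes are nonzero and unequal.

Fix a compact set $\Gamma$ of generic values with nonempty interior. The class $\mathcal P$ consists of the models with $\gamma\in\Gamma$, $|Y_a|\le C_0$, a density for $Z$ bounded above by $C_0$, and
$$E[g(\pi(Z))^2]\ge\|g\|^2/C_0\quad\text{for all polynomials $g$ of degree at most }L. \tag{3}$$
Here $\|g\|$ is the supremum norm on $[0,1]$, and (3) is an instrument relevance condition. We fix $L$ sufficiently large given $(K,S)$, and then $C_0$ sufficiently large given $(L,d,\Gamma)$.

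## 3 Optimal Estimation

Define the *order* of an estimand by
$$r=\begin{cases}2&\text{for }\theta_{\rm top},\text{ and for the MTE curve in supremum norm},\\ K+2&\text{for the four target estimands when }S>K,\\ \infty&\text{for the four target estimands when }S\le K.\end{cases}$$

### 3.1 Estimation from Matched Groups

Using only the instruments, form $G$ disjoint groups of $L+2$ individuals whose propensity scores are known to lie in
$$\mathcal C=\{(p_1,\dots,p_{L+2})\in[0,1]^{L+2}:\ |p_1-p_2|\le u,\ \ |p_i-p_j|\le\bar u\text{ for all }i,j\}.$$
Each group has one close pair and $L$ looser matches. Let $e_l$ be the average of all products of $l$ distinct arguments, with $e_0=1$. For $0\le l\le L$ and a probability measure $\Lambda$ on $\mathcal C$, put
$$\widehat T_l=\frac1G\sum_{\rm groups}W_1W_2^\top e_l(A_3,\dots,A_{L+2}),\qquad T_l(m,\Lambda)=\int m(p_1)m(p_2)^\top e_l(p_3,\dots,p_{L+2})\,d\Lambda .$$

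The estimator $\widehat\gamma$ minimizes $\sum_l|\widehat T_l-T_l(m_\gamma,\Lambda)|^2$ over $\gamma\in\Gamma$ and $\Lambda$. We estimate the target estimands by substituting $\widehat\gamma$ and the full sample means in (2).

Call $\Lambda$ *spread* if $\int g(p_1)^2d\Lambda\ge c\|g\|^2$ for a fixed $c>0$ and all $g$ of degree at most $L$. Define
$$b_r(u,\bar u)=u^r\ \ (r\text{ even}),\qquad b_r(u,\bar u)=u^{r-1}\bar u\ \ (r\text{ odd}),\qquad b_\infty=0.$$

**Proposition 1 (Error of the matched estimator).** *Suppose $0<\bar u^2\le u\le\bar u\to0$ and $G\to\infty$. Suppose also that, with probability tending to one, the empirical distribution of the groups' propensity scores is spread. Then an estimand of order $r$ is estimated with error $O_P(G^{-1/2}+b_r(u,\bar u))$. The bound is uniform over any subclass of $\mathcal P$ on which these conditions hold uniformly.*

### 3.2 Estimation with a Given First Stage

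A rate $\eta_n$ is *attainable* if some estimator has error $O_P(\eta_n)$ uniformly over the class. It is a *lower bound* if, for some $c>0$,
$$\liminf_n\ \inf_{\widehat\theta}\ \sup_P P(|\widehat\theta-\theta|\ge c\eta_n)>0 .$$
It is *minimax* if it is both.

Suppose first that an external genetic study supplies an estimate $\widehat\pi$, and that nothing else is known about $\pi$.

**Proposition 2 (Cost of first stage error).** *Let $\varepsilon_n\to0$. Over models in $\mathcal P$ and known functions $\widehat\pi$ into $[0,1]$ with $\sup_z|\widehat\pi(z)-\pi(z)|\le\varepsilon_n$, the minimax rate for an estimand of order $r$ is*
$$n^{-1/2}+\varepsilon_n^{\,r},$$
*where $\varepsilon_n^\infty=0$.*

With one outcome, a first stage error of $n^{-1/6}$ therefore suffices for root-$n$ estimation of every target estimand, whatever the polynomial order. The MTE curve needs $n^{-1/4}$, however many outcomes are measured. The estimator uses $\widehat\pi$ only to form the groups.

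### 3.3 Estimation with an Unknown Propensity Score

Now suppose only that $|\pi(z)-\pi(z')|\le C_0|z-z'|^s$, where $0<s\le1$. Put $\rho=1/2$ if $s\ge d/(2r)$, and otherwise
$$\rho=\frac{2rs}{d+2rs}\quad(r\text{ even}),\qquad\qquad\rho=\frac{(2r-1)s}{d+2(r-1)s}\quad(r\text{ odd}).$$

**Proposition 3 (Minimax exponent).** *Over this subclass of $\mathcal P$, the rate $n^{-\rho}$ is attainable for an estimand of order $r$. It is minimax if $r$ is even or $\rho=1/2$. In the remaining case, $n^{-\rho-\delta}$ is a lower bound for every $\delta>0$. In particular, root-$n$ estimation is possible if and only if $s\ge d/(2r)$.*

| Estimand | Model | Cost of error $\varepsilon$ | Root-$n$ threshold | Exponent below threshold |
|---|---|---|---|---|
| MTE curve | any $K,S$ | $\varepsilon^2$ | $d/4$ | $4s/(d+4s)$ |
| Targets | $K=1,\ S\ge2$ | $\varepsilon^3$ | $d/6$ | $5s/(d+4s)$ |
| Targets | $K=2,\ S\ge3$ | $\varepsilon^4$ | $d/8$ | $8s/(d+8s)$ |
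| Targets | $K=3,\ S\ge4$ | $\varepsilon^5$ | $d/10$ | $9s/(d+8s)$ |
| Targets | $S\le K$ | $0$ | none | not applicable |

Table 1. Optimal rates for the MTE curve and for the ATE, ATT, ATU and ASG.

## 4 Illustration

### 4.1 The Linear Model

Let $K=S=1$, as in the main analysis of Patel et al., and write $\zeta_0,\zeta_1$ for the slopes. Then
$$M_1(p)=\alpha_1p-\tfrac12\zeta_1p(1-p),\qquad M_0(p)=\alpha_0(1-p)+\tfrac12\zeta_0p(1-p).$$
Suppose that, given $\widehat\pi$, the true propensity score has mean $\widehat\pi$ and variance $c\widehat\pi(1-\widehat\pi)$. The linear model then fits exactly with $\widehat\pi$ in place of $\pi$. Both slopes are multiplied by $1-c$, while $\alpha_0$ and $\alpha_1$ are unchanged.

Eliminating $p(1-p)$ between the arms gives
$$E\big[(Y-\alpha_A)/\zeta_A\mid Z\big]=0,$$
which contains no propensity score. This resembles the moment obtained from rank similarity in a location-scale model (Chernozhukov and Hansen, 2005).

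### 4.2 Nonlinear Models and Parity

The first stage acts like unobserved noise in $p$. For the target estimands, the boundary conditions (1) remove the effect of its cumulants of orders $2,\dots,K+1$. What remains is to bound the cumulant of order $r=K+2$.

The difference within a close pair reveals even cumulants, but odd cumulants cancel from it. An odd cumulant needs a third individual, who is typically much further away. This explains the factor $\bar u$ in $b_r$.

For example, take ten scores, a Lipschitz propensity score and $S=4$. The exponent for the MTE curve is $4/14$. For the ATE it is $5/14$ with one outcome, $4/9$ with two, and $1/2$ with three.

## 5 Conclusion

We obtained three results. First, the usual averages of a polynomial MTE curve are less sensitive to the first stage than the curve itself. Second, each further outcome raises their order by one, until the first stage ceases to affect the rate. Third, we found the minimax exponent for an unknown Hölder propensity score, including its dependence on parity.

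These are statements about rates. Their constants may be large with weak instruments or nearly nongeneric coefficients, and we have not studied finite sample performance. Every outcome used must satisfy the exclusion restriction and the polynomial model. The Hölder lower bounds use instrument densities with gaps, and for odd $r$ they determine the rate only up to a factor $n^{o(1)}$. Smoother classes lie inside the Lipschitz class, so root-$n$ estimation extends to $s>1$ when $d\le2r$. We do not settle $s>1$ with $d>2r$.

# Supplementary Material

## Notation and Preliminaries

We suppress the index of sequences. All norms on polynomials of bounded degree are equivalent, and pointwise convergence of such polynomials on an open set implies convergence of their coefficients.

For $F(p)=\sum_{l\le L}F_lp^l$ and any $\bar p$,
$$\sum_lF_l\,e_l(p_3,\dots,p_{L+2})=\sum_l\frac{F^{(l)}(\bar p)}{l!}\,e_l(p_3-\bar p,\dots,p_{L+2}-\bar p). \tag{4}$$
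This holds because both sides are symmetric, are affine in each argument, and equal $F(p)$ when all arguments equal $p$.

The lower bounds use the following models.

*Outcomes.* Take a simplex whose interior contains $\mu_a(v)$ for all $a$, $v$ and $\gamma\in\Gamma$. Given $V=v$, let $Y_a$ be supported on its vertices with mean $\mu_a(v)$. The probability $\ell_\gamma(o\mid p)$ of a value $o$ of $(A,Y)$, given $\pi(Z)=p$, is then a fixed linear function of $m_\gamma(p)$. It is bounded away from zero for $p\in[1/4,3/4]$.

*Instruments.* Fix $L+1$ disjoint closed cubes in $[0,1]^d$ and give them distinct base values $p_0\in[1/3,2/3]$. Fill a fixed fraction of each with *root* cubes of side $H$, at mutual distance at least $H$. Each root is the top of a regular tree of nested cubes, of fixed depth, possibly zero. The instrument is uniform on the leaves.

*Propensity score.* Each cube $C$ carries a variable $\xi_C\in[-1,1]$ and an amplitude $a_C\to0$ that depends only on its level. On a leaf $C$ the propensity score is
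$$\pi_C=p_0+\sum_{C'\supseteq C}a_{C'}\xi_{C'}.$$
Condition (3) holds because $\pi(Z)$ is within $o(1)$ of $L+1$ distinct values, each with probability bounded below.

Write $D_C=a_C^{-1}\partial/\partial\xi_C$. On a function of the sampled propensity scores $\pi_i=\pi(Z_i)$, it acts as
$$D_C=\sum_{i:Z_i\in C}\partial/\partial\pi_i. \tag{5}$$

## Useful Lemmas

**Lemma 1.** *Let $f$ be a vector of $r+1$ polynomials of degree at most $S+1$, with Wronskian $w\not\equiv0$. For $2\le k\le r$, let $\phi_k(x,y)=x^k$ if $k$ is even and $\phi_k(x,y)=x^{k-1}y$ if $k$ is odd. There is a matrix $Q_k(p)$ such that*
$$f(p+y+x)^\top Q_k(p)f(p+y-x)-\phi_k(x,y)$$
*contains only monomials $x^ay^b$ with $a+b>r$ and $2a+b\ge2r$. The entries of $Q_k$ are polynomials in $p$ and the coefficients of $f$, divided by a power of $w(p)$. The degrees and the power are bounded in terms of $(r,S)$.*

*Proof.* Inverting the Wronskian matrix gives row vectors $q_i(p)$, $0\le i\le r$, with $q_i(p)f(p+z)=z^i+O(z^{r+1})$.

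Put $x_1=y+x$ and $x_2=y-x$. If $\phi$ has degree at most $r$ in each of $x_1,x_2$, define $\widetilde\phi$ by replacing each $x_1^ix_2^j$ with $\{q_if(p+x_1)\}\{q_jf(p+x_2)\}$. This is a bilinear form of the required kind. If $\phi$ is homogeneous of degree $e$, all terms of $\widetilde\phi-\phi$ have degree greater than $\max(e,r)$.

Start with $\widetilde\phi_k$ and take $j=1,\dots,r-1$ in turn. Modulo $x^{r-j}$, the homogeneous polynomials of degree $r+j$ are spanned by
$$x^ax_1^jx_2^{r-a},\qquad 0\le a<r-j,$$
because the lowest power of $x$ in the $a$th one is $x^a$. Each has degree at most $r$ in $x_1$ and in $x_2$. Subtracting a combination of their images under $\phi\mapsto\widetilde\phi$ makes the part of degree $r+j$ divisible by $x^{r-j}$, without changing lower degrees.

Every remaining error term has $a+b=r+j$ for some $j\ge1$, with $a\ge r-j$. Hence $2a+b\ge2r$. $\square$

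**Lemma 2.** *Let $f,f^*$ be sequences of vectors as in Lemma 1, with first two entries $1,p$. Suppose they have a common limit whose Wronskian has no zero on a compact interval $\mathcal I$. Let $0<\bar u^2\le u\le\bar u\to0$ and write $b_r=b_r(u,\bar u)$. Let $\Lambda,\Lambda^*$ be probability measures on $\mathcal C$, with $\Lambda^*$ spread. If $T_l(f,\Lambda)-T_l(f^*,\Lambda^*)=O(b_r)$ for all $l\le L$, then there are scalar functions $\kappa_i$ such that, uniformly on $\mathcal I$,*
$$f^*-f=\sum_{i=2}^r\kappa_i\{f^{(i)}+o(1)\}+O(b_r),\qquad\kappa_r=O(b_r). \tag{6}$$

*Proof.* **(i) An exponential representation.** Let $\Delta=\|f^*-f\|$ and $\mathcal L_\kappa=\sum_{i=2}^r\kappa_i(p)\partial_p^i$. Put $N(\kappa)=\sum_{j=2}^r\mathcal L_\kappa^jf/j!$. Starting from $\kappa^{[0]}=0$, solve
$$\mathcal L_{\kappa^{[l+1]}}f=f^*-f-N(\kappa^{[l]}).$$
The first two entries vanish on both sides. The others form a linear system with determinant $w$, so there is a unique solution.

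The map $N$ is polynomial in $\kappa$ and its derivatives, with no constant or linear term. By induction, $\kappa^{[l]}=O(\Delta)$ and $\kappa^{[l+1]}-\kappa^{[l]}=O(\Delta^{l+1})$ on $\mathcal I$, together with derivatives of any fixed order. With $\kappa=\kappa^{[r]}$ and $\mathcal L=\mathcal L_\kappa$, this gives
$$f^*=\sum_{j=0}^r\frac{\mathcal L^jf}{j!}+O(\Delta^{r+1}),\qquad\max_i\sup_{\mathcal I}|\kappa_i|\asymp\Delta. \tag{7}$$
Each $\kappa_i$ is a polynomial of bounded degree divided by a fixed power of $w$.

Let $\mathcal L_1,\mathcal L_2$ denote $\mathcal L$ acting on $p_1,p_2$. They commute, so
$$f^*(p_1)f^*(p_2)^\top=\sum_{j=0}^r\frac{(\mathcal L_1+\mathcal L_2)^j}{j!}f(p_1)f(p_2)^\top+O(\Delta^{r+1}). \tag{8}$$

**(ii) Choice of scale.** For $\sigma\ge u$, write $\bar\sigma=\max(\sigma,\bar u)$ and $B_i=b_i(\sigma,\bar\sigma)$. Take the least $\sigma\ge u$ for which $\sup_{\mathcal I}|\kappa_i|\le B_i$ for all $i$. Then $\sigma\to0$ and $\Delta=O(\sigma^2)$.

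It suffices to show that $\sigma=O(u)$. In that case $\kappa_r$ and $\Delta^{r+1}$ are $O(b_r)$. The terms $j\ge1$ in (7) sum to $\sum_i\kappa_i\{f^{(i)}+O(\Delta)\}$, which gives (6).

Suppose instead that $\sigma/u\to\infty$ along a subsequence. Then, for $2\le i\le r$,
$$\bar\sigma^2/\sigma\to0,\qquad B_i\ge B_r\ge\sigma^r,\qquad b_r/B_r\to0. \tag{9}$$
Pass to a further subsequence on which $\sigma/\bar\sigma$ converges and $\bar\kappa_i=\kappa_i/B_i$ converges, with all derivatives, to some $\kappa_i^\infty$. By minimality of $\sigma$, these limits are not all zero. Let $k$ be the least index with $\kappa_k^\infty\not\equiv0$.

**(iii) The limiting operator.** Fix $p$ in the interior of $\mathcal I$. Set $p_1=p+\bar\sigma y+\sigma x$ and $p_2=p+\bar\sigma y-\sigma x$. The coefficient of $\partial_y^l\partial_x^{i-l}$ in $\mathcal L_1+\mathcal L_2$ is
$$2^{-i}\binom il\frac{B_i}{\bar\sigma^l\sigma^{i-l}}\big\{\bar\kappa_i(p_1)+(-1)^{i-l}\bar\kappa_i(p_2)\big\}.$$
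The fraction equals $(\sigma/\bar\sigma)^l$ for even $i$ and $(\sigma/\bar\sigma)^{l-1}$ for odd $i$. It can be unbounded only when $i$ is odd and $l=0$. In that case the whole coefficient is
$$2^{-i}\,\bar\sigma x\int_{-1}^1\bar\kappa_i'(p+\bar\sigma y+t\sigma x)\,dt\to0 .$$
So all coefficients converge, with their derivatives in $(x,y)$. The limiting operator is $\sum_{i\ge k}\kappa_i^\infty(p)\mathcal H_i$, where $\mathcal H_i$ has constant coefficients and is homogeneous of order $i$. In both parities, $\mathcal H_k\phi_k=2^{1-k}k!=:c_k$. Also $\mathcal H_i\phi_k=0$ for $i>k$.

**(iv) A test polynomial.** Let $g=w^{2\nu}\bar\kappa_k$, with a fixed $\nu$ large enough that $gQ_k$ and $w^\nu\bar\kappa_k$ are polynomials. Their coefficients are bounded, and their degrees are bounded in terms of $(r,S)$. We require $L$ to exceed these degrees and $2S+2$.

Define
$$\Phi(p,x,y)=B_k^{-1}f(p_1)^\top g(p)Q_k(p)f(p_2),$$
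and define $\Phi^*$ by replacing the two outer factors $f$ with $f^*$.

By (9), each error monomial in Lemma 1 satisfies $\sigma^a\bar\sigma^b=o(\sigma^r)$. For $a\ge r$ this follows from $a+b>r$, and for $a<r$ from $b\ge2(r-a)$. Hence $\Phi\to g^\infty\phi_k$, where $g^\infty=\lim g$. By (8) and (iii),
$$\Phi^*\to g^\infty\phi_k+c_kR(p)^2,\qquad R=\lim w^\nu\bar\kappa_k\not\equiv0.$$
Both $\Phi$ and $\Phi^*$ are polynomials of bounded degree in $(p,x,y)$. Their coefficients therefore converge, and the limits hold for all $p$, including zeros of $w$.

**(v) Contradiction.** For a point of $\mathcal C$, put $\bar p=(p_1+p_2)/2$ and $x=(p_1-p_2)/(2\sigma)$, so that $|x|\le u/\sigma\to0$. Apply (4) to
$$F(p)=B_k^{-1}f(p_1)^\top g(p)Q_k(p)f(p_2)=\Phi\big(p,x,(\bar p-p)/\bar\sigma\big).$$
On the right of (4), $|e_l|\le\bar\sigma^l$, and $\bar\sigma^lF^{(l)}(\bar p)=(\bar\sigma\partial_p-\partial_y)^l\Phi(\bar p,x,0)$. Since $\phi_k(0,y)\equiv0$, the right side is $o(1)$ uniformly on $\mathcal C$. For $\Phi^*$ it is instead $c_kR(p_1)^2+o(1)$.

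Integrate the two identities under $\Lambda$ and $\Lambda^*$ respectively. The left sides are the same bounded linear combination of the entries of $T_l(f,\Lambda)$ and of $T_l(f^*,\Lambda^*)$, divided by $B_k$. They differ by $O(b_r/B_k)=o(1)$. Thus $\int R(p_1)^2d\Lambda^*\to0$, which is impossible because $\Lambda^*$ is spread. $\square$

**Lemma 3.** *Through each interior point $\gamma_0$ of $\Gamma$ there are smooth paths with*
$$\partial_tm_{\gamma_t}=\sum_{i=2}^rg_{it}(p)\,\partial_p^im_{\gamma_t}$$
*of the following kinds.*

*(a) $r=2$, $g_{2t}=p(1-p)$, and $\theta_{\rm top}$ has nonzero derivative.*

*(b) If $S>K$: $r=K+2$, each $g_{it}$ is affine in $p$, $\alpha_1$ is constant, and $\alpha_{0,1}$ has nonzero derivative. The same holds with the arms exchanged.*

*Proof.* (a) The Wright–Fisher operator $p(1-p)\partial_p^2$ annihilates $1$ and $p$, preserves (1), and does not raise degrees. Its flow stays in the model and multiplies $\theta_{\rm top}$ by $e^{-S(S+1)t}$.

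(b) By (G1) there are unique smooth functions $c_i(\gamma)$ with $c_r=1$ and $\sum_{i=2}^rc_iM_1^{(i)}(0)=0$. The direction $(1-p)\sum_ic_im_\gamma^{(i)}$ has zero first two entries, satisfies (1), and has degree at most $S+1$. It therefore defines a smooth vector field in $\gamma$.

Along its flow, $\alpha_1=M_1(1)$ is constant. The derivative of $\alpha_{0,1}$ is $\sum_ic_iM_{0,1}^{(i)}(0)$, which is nonzero by (G2). For the other arm, replace $p$ by $1-p$ and use (G3). $\square$

Two monomials in the variables of a tree have the same *type* if a tree automorphism maps one to the other. Fix the depth and a degree $D$, and let each internal node have at least $D$ children. The nonconstant types of degree at most $D$ then form a finite set that does not depend on the number of children. A prior invariant under automorphisms has a moment vector indexed by these types.

**Lemma 4.** *There is an open ball, independent of the number of children, each point of which is the moment vector of an invariant prior with all $\xi_C\in[-1,1]$.*

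*Proof.* We use induction on the depth. A type is specified by the exponent of the root variable and the multiset of types of its nonconstant factors in the child subtrees.

Fix the root variable at $x\in[-1,1]$. Draw the child subtrees independently from a common prior, with moment vector $z$ in the ball given by induction. At depth zero there is no $z$. The moments of the different types are then distinct nonconstant monomials in $(x,z)$.

These moment vectors lie in no affine hyperplane, so their convex hull has an interior point. Mixtures of the priors realize the convex hull. $\square$

Fix a path from Lemma 3. Given the instruments, the likelihood of the observations in one root is
$$F_t(\xi)=\prod_i\ell_{\gamma_t}(A_i,Y_i\mid\pi_i).$$

**Lemma 5.** *Suppose the models above belong to the class under study, $nH^d\le n^{-\iota}$ for some $\iota>0$, and $\eta\to0$. For each base value, let $\mathcal M_t$ be linear operators on polynomials in the variables of a root, continuous in $t$. Suppose they commute with tree automorphisms, annihilate constants, and do not raise degrees. Suppose also that, uniformly for small $t$:*

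*(a) the image of any monomial of bounded degree has coefficients with absolute sum $O(1/\eta)$;*

*(b) $\mathcal M_tF_t=O(1)$ in roots with boundedly many observations;*

*(c) $\mathcal M_tF_t=\partial_tF_t$ outside a set of "bad" roots, determined by the instruments, whose expected size is $O(\eta^{-2})$.*

*Then $\eta$ is a lower bound for any smooth function of $\gamma$ with nonzero derivative along the path.*

*Proof.* For a large fixed $k_0$, the probability that some root has more than $k_0$ observations is $O(n(nH^d)^{k_0})\to0$. Off this event, each $F_t$ has degree at most $D=k_0(S+1)$.

Let $\Pi_0$ be the moment functional at the centre of the ball in Lemma 4. Solve $\partial_t\Pi_t=-\Pi_t\mathcal M_t$ on polynomials of degree at most $D$. This is a linear differential equation on types, and it preserves $\Pi_t1=1$. By (a), its solution stays in the ball for $0\le t\le c\eta$ when $c$ is small. Each $\Pi_t$ is therefore represented by a prior, which we use independently across roots.

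The mixed likelihood of a root satisfies
$$\partial_t(\Pi_tF_t)=\Pi_t(\partial_tF_t-\mathcal M_tF_t).$$
By (c) it is constant in good roots. In bad roots it changes by $O(c\eta)$ by (b), and it is bounded below. Each bad root thus contributes $O(c^2\eta^2)$ to the squared Hellinger distance between the mixtures at $t=0$ and $t=c\eta$.

The instruments have the same law under both mixtures. Averaging over them, the total variation distance is $O(c)+o(1)$, which is below $1/2$ for small $c$. The two parameter values differ by a constant times $\eta$. Le Cam's two-point argument completes the proof. $\square$

## Proof of Proposition 1

Let $\gamma^*$ be the true value, and let $\Lambda^*$ be the empirical distribution of the groups' propensity scores. Given the instruments, $\widehat T_l$ is an average of independent bounded terms and has mean $T_l(m_{\gamma^*},\Lambda^*)$. Hence a minimizer $(\gamma,\Lambda)$ satisfies
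$$\eta:=\max_l|T_l(m_\gamma,\Lambda)-T_l(m_{\gamma^*},\Lambda^*)|=O_P(G^{-1/2}).$$
It suffices to show that the error in the MTE curve, or in $\alpha_{a,1}$, is $O(\eta+b_r)$ along every deterministic sequence with $\eta\to0$. By compactness we may assume that $\gamma^*$ converges.

**(i) Consistency.** On $\mathcal C$ we have $e_l=p_1^l+O(\bar u)$. The top left entries of the $T_l$ show that the first $L$ moments of $p_1$ under $\Lambda$ and $\Lambda^*$ differ by $o(1)$. The first columns then give
$$\int(m_\gamma-m_{\gamma^*})(p_1)\,p_1^l\,d\Lambda^*\to0,\qquad l\le S+1.$$
Since $\Lambda^*$ is spread, $\gamma-\gamma^*\to0$.

For finite $r$, if $b_r<\eta$, increase $u$ and replace $\bar u$ by $\max(u,\bar u)$ until $b_r=\eta$. This preserves the hypotheses, so Lemma 2 applies.

**(ii) MTE curve.** Take $r=2$ and $f=(1,p,M_{a,1})$. Its Wronskian is $\pm\mu_{a,1}'$, whose limit is a nonzero polynomial by (G1) and (G3). On an interval avoiding the zeros of this limit, (6) gives $f^*-f=O(b_2)$. The same bound holds for the coefficients, and hence for the MTE curve.

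**(iii) Target estimands, $S>K$.** Take $r=K+2$ and $f=(1,p,M_1,M_{0,1})$. By (G2), Lemma 2 applies on an interval around zero. At $p=0$, the $M_1$ entries of (6) and the boundary condition (1) give
$$\sum_{i=2}^{K+1}\kappa_i(0)\{M_1^{(i)}(0)+o(1)\}=O(b_r).$$
By (G1), every $\kappa_i(0)$ is $O(b_r)$. The last entry of (6) now gives $\alpha^*_{0,1}-\alpha_{0,1}=O(b_r)$.

**(iv) Target estimands, $S\le K$.** By (G1), the functions $1,p,M_{1,1},\dots,M_{1,S}$ form a basis of the polynomials of degree at most $S+1$. Expanding $M_{0,1}$ in this basis gives a bounded vector $q$ with $q^\top m_\gamma\equiv0$. Its entry for $M_{0,1}$ is one, and its other $M_0$ entries are zero.

Put $R=q^\top m_{\gamma^*}$. Then $\int R(p_1)e_l\,d\Lambda^*=O(\eta)$ for each $l$, so
$$c\|R\|^2\le\int R(p_1)^2d\Lambda^*=O(\eta\|R\|+\bar u\|R\|^2).$$
Thus $\|R\|=O(\eta)$. By (1), $R(0)=\alpha^*_{0,1}-\alpha_{0,1}$.

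In (iii) and (iv), exchanging the arms and evaluating at $p=1$ gives the same bound for $\alpha_{1,1}$. Condition (3) keeps $\bar a$ away from zero and one, so the result follows from (2). $\square$

## Proof of Proposition 2

**(i) Upper bound.** Sort the sample by $\widehat\pi(Z_i)$ and form consecutive groups of $L+2$. Discard the remainder, and the at most $\sqrt n$ groups in which $\widehat\pi$ varies by more than $n^{-1/2}$. Then $G\asymp n$, and we may take $u=\bar u=2\varepsilon_n+n^{-1/2}$.

All but $O(\sqrt n)$ individuals are used, and each has a propensity score within $\bar u$ of the first member of their group. The moments of $p_1$ under $\Lambda^*$ therefore differ from those of $\pi(Z)$ by $o_P(1)$. By (3), $\Lambda^*$ is spread with probability tending to one, and Proposition 1 applies.

**(ii) Two reductions.** The rate $n^{-1/2}$ is always a lower bound. To see this, fix $\pi$, use the simplex outcomes, and move $\gamma$ by $c/\sqrt n$ in a direction that changes the estimand. The Kullback–Leibler divergence between the samples is $O(c^2)$.

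It remains to treat rates exceeding a large multiple of $n^{-1/2}$. Along a path in Lemma 3(b), $\alpha_1$ is known. By (2), an estimator of the ATE, ATT or ASG then gives an estimator of $\alpha_{0,1}$ whose error is larger by at most $O_P(n^{-1/2})$. The exchanged path handles the ATU. It therefore suffices to apply Lemma 5 to $\alpha_{a,1}$ or to $\theta_{\rm top}$. A lower bound for $\theta_{\rm top}$ is also one for the curve.

**(iii) Lower bound.** Use trees of depth zero with amplitude $a$, and take
$$\mathcal M_t=\sum_{i=2}^rg_{it}(\pi_C)D_C^i. \tag{10}$$
This does not raise degrees, since $\deg g_{it}\le2$. Condition (a) of Lemma 5 holds with $\eta=a^r$, and (b) follows from (5). Also $\mathcal M_tF_t=\partial_tF_t$ in every root with at most one observation. The expected number of other roots is $O(n^2H^d)$.

Take $H=n^{-2/d}$ and $a=\varepsilon_n$. Let $\widehat\pi$ equal the base value on each root, and let $\pi=\widehat\pi=1/2$ elsewhere. Lemma 5 gives the lower bound $\varepsilon_n^r$. $\square$

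## Proof of Proposition 3

Put $h=n^{(2\rho-2)/d}$. The definition of $\rho$ gives
$$n^2h^d=n^{2\rho},\qquad b_r(h^s,n^{-s/d})\le n^{-\rho}, \tag{11}$$
with equality in the second relation when $s\le d/(2r)$.

**(i) Upper bound.** Use a subsample of independent Poisson$(n/2)$ size, which is available with probability tending to one. Divide $[0,1]^d$ into $\lceil n^{1/d}\rceil^d$ equal cells, and each cell into equal subcells of side $\asymp h$. A cell supplies a group if it has exactly $L+2$ observations and the first two share a subcell. We may take $u\asymp h^s$ and $\bar u\asymp n^{-s/d}$, with $\bar u^2\le u\le\bar u$ for large $n$.

Let $P_C=O(1/n)$ be the probability of a cell $C$. It supplies a group with probability
$$e^{-nP_C/2}\frac{(nP_C/2)^{L+2}}{(L+2)!}\sum_{\text{subcells }C'}(P_{C'}/P_C)^2 .$$
This is $O(nh^d)$ by the density bound. By Cauchy–Schwarz it is at least $c_\tau nh^d$ whenever $nP_C\ge\tau$. The cells with $nP_C<\tau$ have total probability $O(\tau)$.

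Since $\pi$ varies by $o(1)$ within cells, (3) with a small fixed $\tau$ gives
$$E\sum_{\rm groups}g(p_1)^2\ge c\,n^2h^d\|g\|^2\quad(\deg g\le L),\qquad E[G]=O(n^2h^d).$$
The cells are independent. Apply Chebyshev's inequality to the finitely many sums $\sum_{\rm groups}p_1^l$, $l\le2L$. With probability tending to one, $G\asymp n^2h^d$ and $\Lambda^*$ is spread. Proposition 1 and (11) give the rate $n^{-\rho}$.

**(ii) Lower bound for even $r$.** By the reductions in the previous proof, we may assume $\rho<1/2$. Use (10) with $H=h$ and $a=h^s$. The propensity score is Hölder on the separated roots. It extends to the whole cube with the same constant by the formula $\inf_{z'}\{\pi(z')+C_0|z-z'|^s\}$, followed by truncation to $[0,1]$.

By (11), $\eta=a^r=n^{-\rho}$, and the expected number of bad roots is $O(\eta^{-2})$. Lemma 5 applies.

**(iii) Construction for odd $r$.** Fix a large integer $J$ and a small $\iota\in(0,1-2\rho)$. Put $H=n^{-(1+\iota)/d}$, so that $H^2\le h\ll H$.

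Use trees with levels $-J,\dots,J$, from root to leaves. To form children, cut a cube into equal subcubes and shrink each about its centre by the factor $1-1/(2J)$. Choose the number of subcubes so that the side at level $j$ is
$$\lambda_j=H\beta^{j+J},\qquad\lambda_J\asymp h .$$
Then $\beta\asymp(h/H)^{1/(2J)}\to0$ and $\lambda_j\lambda_{-j}\asymp hH$.

The leaves fill at least a fraction $4^{-d}$ of each root, so the density bound does not depend on $J$. Use amplitudes $c_J\lambda_j^s$. Two points that first separate at level $j$ are at distance at least $\lambda_j/(2J)$, and their perturbations differ by $O(c_J\lambda_j^s)$. For small $c_J$ the propensity score is therefore in the Hölder class, after extension as in (ii).

Call a root *bad* if either of the following holds:

- some leaf contains at least two observations;
- for some $0\le j<J$, a cube at level $j$ contains at least two observations and its ancestor at level $-j$ contains at least three.

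Counting pairs and triples, the expected number of bad roots is
$$O(n^2h^d+n^3h^dH^d)=O(n^{2\rho}). \tag{12}$$

**(iv) Passing between scales.** Let
$$P(z)=z(z-1)(z-\tfrac12)^{r-2}=z^r+\sum_{l=1}^{r-1}c_lz^l .$$
Then $P(0)=P(1)=0$, and $P(z)+P(1-z)=0$ because $r$ is odd.

For a cube $C$ at level $j\in\{0,\dots,J-1\}$, let $\widehat C$ be its ancestor at level $-j$, with $\widehat C=C$ when $j=0$. With $C'$ ranging over the children of $C$, define
$$\mathcal G_C=-D_C^{r-1}-\sum_{l=1}^{r-1}c_lD_C^{r-1-l}\sum_{C'}D_{C'}^l .$$
We claim that, on the likelihood of a good root,
$$D_{\widehat C}\,\mathcal G_C=\sum_{C'}D_{C'}^r-D_C^r. \tag{13}$$

If at most one child is occupied, both sides vanish by (5) and $P(1)=0$. Otherwise $C$ contains exactly two observations, in different children, and $\widehat C$ contains no others. Write $\partial_1,\partial_2$ for the derivatives in their propensity scores, so that $D_{\widehat C}=D_C=\partial_1+\partial_2$. The homogeneous form of $P(z)+P(1-z)=0$ is
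$$\partial_1^r+\partial_2^r+\sum_{l=1}^{r-1}c_l(\partial_1+\partial_2)^{r-l}(\partial_1^l+\partial_2^l)=0,$$
which is (13).

Summing (13) over levels shows that, in a good root, the operator
$$\mathcal N=\sum_{\text{level }0}D_C^r+\sum_{j=0}^{J-1}\ \sum_{\text{level }j}D_{\widehat C}\,\mathcal G_C$$
acts on the likelihood as $\sum_{\rm leaves}D_C^r$. Unlike that sum, it never uses all $r$ derivatives at the finest scale.

**(v) Conclusion.** Define
$$\mathcal M_t=\sum_{\rm leaves}\Big[\sum_{i=2}^{r-1}g_{it}(\pi_C)D_C^i+\{g_{rt}(\pi_C)-g_{rt}(p_0)\}D_C^r\Big]+g_{rt}(p_0)\,\mathcal N,\qquad\eta=(\beta Hh^{r-1})^s .$$
This operator commutes with automorphisms, annihilates constants, and does not raise degrees. We check the three conditions of Lemma 5.

For (a), each term differentiates in the variable of its smallest cube, so only boundedly many terms act on a monomial of bounded degree. Their coefficients are bounded as follows.

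- Leaf terms with $i<r$ are $O(h^{-(r-1)s})=O(1/\eta)$.
- Leaf terms with $i=r$ are $O(H^sh^{-rs})$, because $g_{rt}$ is affine. This is $O(1/\eta)$ since $H^2\le h$.
- Terms $D_C^r$ at level zero are $O((hH)^{-rs/2})=O(1/\eta)$.
- Terms of $D_{\widehat C}\mathcal G_C$ at level $j$ are $O((\lambda_{-j}\lambda_{j+1}^{r-1})^{-s})$. This bound is largest at $j=J-1$, where it is $O(1/\eta)$.

For (b), terms involving an empty cube vanish on $F_t$ by (5), and the boundedly many other terms are $O(1)$.

For (c), in a good root $\mathcal M_t$ acts as $\sum_{\rm leaves}\sum_ig_{it}(\pi_C)D_C^i$, and each leaf has at most one observation. Hence $\mathcal M_tF_t=\partial_tF_t$. By (11) we have $\eta\le n^{-\rho}$, so (12) is $O(\eta^{-2})$.

Thus $\eta$ is a lower bound. Since $h/H\ge n^{-1/d}$, (11) gives
$$\eta\ge c\,n^{-\rho-s\iota/d-s/(2Jd)} .$$
Given $\delta>0$, choose $\iota$ small and $J$ large enough that $s\iota/d+s/(2Jd)\le\delta$. $\square$
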